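# Error Bars at Each Entry's Own Noise Level: Matrix Completion With Arbitrarily Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard error bars for low-rank matrix completion average the noise over a row and a column. They are therefore too long for the quiet entries of a heterogeneous matrix, such as slow-moving products in a sales panel. For every fixed rank, we give a polynomial-time procedure whose intervals scale with each entry's own noise level. For all but an $\epsilon$ fraction of the entries of an $m\times n$ matrix sampled at rate $p$, the interval contains the truth and has length $\sigma_{ij}/\sqrt{mp}$, up to a polylogarithmic factor and an inverse-polynomial additive term. No incoherence, conditioning or signal-strength assumption is needed. For Gaussian noise, the $mn$ variances may be arbitrary and unknown. For Poisson and binary data, the $mn$ sampling probabilities may be arbitrary and unknown. We also determine the optimal accuracy when only a vanishing fraction of the observations are precise. In particular, about $n^{1/4}$ exact entries per row, hidden among Gaussian entries of arbitrary variances, suffice to recover almost all of an $n\times n$ matrix to high precision.

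## 1. Introduction

| Noise model | Sampling | Interval length at entry $(i,j)$ |
|---|---|---|
| Poisson | unknown $p_{ij}$ | $\sqrt{M^*_{ij}/(mp_{ij})}+1/(mp_{ij})$ |
| Binary | unknown $p_{ij}$ | $\sqrt{M^*_{ij}(1-M^*_{ij})/(mp_{ij})}+1/(mp_{ij})$ |
| Gaussian, unknown variances | uniform | $\sigma_{ij}/\sqrt{mp}$ |
| Gaussian, $\mathbb P(\sigma_{ij}\le h)\ge\beta$ | uniform | $h/\sqrt{mp\,\beta^{4/3}}$ |
| Symmetric, $\mathbb P(\lvert E_{ij}\rvert\le h)\ge\beta$ | uniform | $h/\sqrt{mp\,\beta^{2}}$ |

*Table 1: Lengths attained on all but an $\epsilon$ fraction of entries, up to polylogarithmic factors at fixed rank. Both $h$ and $\beta$ are unknown and may vary with $(i,j)$. Section 4 gives the precise statement.*

In noisy matrix completion, we see a random subset of the entries of a low-rank matrix $M^*$, each with independent noise, and we want error bars for the entries of $M^*$. Farias, Li and Peng (2022) studied this question under heterogeneous noise. For incoherent, well-conditioned matrices with strong signal, they showed that de-biased least squares is asymptotically normal at entry $(i,j)$, with variance

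$$(s^{\rm LS}_{ij})^2=\frac1p\sum_l\sigma_{lj}^2\,(U^*U^{*\top})_{il}^2+\frac1p\sum_l\sigma_{il}^2\,(V^*V^{*\top})_{lj}^2. \tag{1}$$

Here $U^*,V^*$ hold the singular vectors. They evaluated this formula by its *coverage rate*, the fraction of entries covered under a budget on total interval length.

Formula (1) describes one estimator. It charges each entry for the noise throughout its row and column, and it leaves open how short the intervals could be.

**Toward Local Error Bars:** We show that, for almost every entry, the noise elsewhere costs only a polylogarithmic factor. The entry can be estimated, with a valid error bar, about as accurately as if it had been observed $mp$ times. This holds even though the entry is usually not observed at all, and even when its variance cannot be estimated. The rates in Table 1 are minimax optimal up to polylogarithmic factors. The first two rows also address non-uniform sampling, which Farias et al. list as a direction for future work.

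The guarantee concerns the coverage rate, and it is not a central limit theorem for a prescribed entry. The exponent of the logarithm is $O(r^3)$, so the result is meant for fixed rank $r$.

**Related Work:** Three lines of research are closest.

The first is *inference for matrix completion* (Chen et al. 2019, Xia and Yuan 2021, Farias et al. 2022, Yan et al. 2024), including recent efficient procedures for specified likelihoods (Huang and Gu 2026, Li et al. 2026). These works obtain sharp constants under incoherence and signal-strength conditions. Conformal methods (Gui et al. 2023) avoid such conditions, but cover the noisy entries and not their means.

The second is *estimation under non-standard noise*. For count data, McRae and Davenport (2021) and Jain and Orlitsky (2020) bound global errors by row sums or by the total count. For symmetric noise with $\mathbb P(|E_{ij}|\le h)\ge\beta$ at every entry, d'Orsi et al. (2021) obtain root-mean-square error of order $(h+\|M^*\|_{\max})\sqrt{r/n}/\beta$ from a fully observed matrix. That bound is informative only when $\beta\gg n^{-1/2}$. The exponent $4/3$ in Table 1 is known from estimating one scalar mean under unknown variances (Liang and Yuan 2020, Compton and Valiant 2024).

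The third is *partial completion*. Hazan et al. (2023) introduced the goal of identifying the entries that can be completed under an unknown sampling distribution. Kelner et al. (2023) complete most rows and columns without incoherence by reducing the error geometrically. We use both ideas. Their accuracy guarantees are common to the completed entries, whereas ours vary by entry.

Our proof adapts Welch–Berlekamp decoding, dense models (Reingold et al. 2008), skeleton approximation (Goreinov et al. 1997), and the sampling argument of Clarkson (1995).

**Notation:** The *density* of $\mathcal S\subset[m]\times[n]$ is $\nu(\mathcal S)=|\mathcal S|/(mn)$. We write $\operatorname{avg}(A)$ for the mean entry of $A$, $\circ$ for the entrywise product, and $\langle A,B\rangle=\operatorname{avg}(A\circ B)$. Scalar functions and ratios act entrywise. The factorization norm and its dual are

$$\|A\|_\gamma=\min_{A=XZ^\top}\|X\|_{2,\infty}\|Z\|_{2,\infty},\qquad \|A\|_{\gamma^*}=\max_{\|B\|_\gamma\le1}\langle A,B\rangle,$$

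where $\|\cdot\|_{2,\infty}$ is the largest row norm. Both can be computed by semidefinite programming.

## 2. Model

Let $M^*\in\mathbb R^{m\times n}$ with $m\le n$, and let $O=M^*+E$. We observe a set $\Omega$ and the entries of $O$ on it.

**Assumption 1 (Low Rank).** $\operatorname{rank}(M^*)\le r$ and $\|M^*\|_{\max}\le L$, where $r\ge1$ and $L>0$ are known.

**Assumption 2 (Independent Sampling).** Each $(i,j)$ lies in $\Omega$ independently, with an unknown probability $p_{ij}$. An upper bound $p\in(0,1]$ on all the $p_{ij}$ is known.

**Assumption 3 (Heterogeneous Noise).** The $E_{ij}$ are independent of each other and of $\Omega$. One of the following holds, and we know which.

- **(V) Variance function.** $\mathbb EE_{ij}=0$ and $\mathbb EE_{ij}^2\le\sigma_{ij}^2:=v_{ij}(M^*_{ij})$, for known $b$-Lipschitz functions $v_{ij}:\mathbb R\to[0,\infty)$.
- **(G) Gaussian.** $E_{ij}=\sigma_{ij}Z_{ij}$ with $Z_{ij}\sim\mathcal N(0,1)$. Each $\sigma_{ij}\ge0$ is an unknown constant, or a random variable independent of $Z_{ij}$ with its own unknown law.
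- **(S) Symmetric.** Each $E_{ij}$ has its own unknown law, symmetric about zero.

Set $q=1$, $4/3$ and $2$ in these three cases respectively. Poisson and binary data satisfy (V) with $b=1$, taking $v_{ij}(x)=x_+$ and $v_{ij}(x)=(x(1-x))_+$.

## 3. Algorithm

The user chooses $\epsilon\in(0,1)$ and a number of stages $T\ge1$. Each stage tries to halve every interval. The remaining parameters are

$$\delta=\frac{\epsilon}{2T},\quad K=\big\lceil (r+1)^2\delta^{-(r+1)^2}\big\rceil,\quad J=\lceil\log_2(2+2mp)\rceil,\quad F=TKJ^2,\quad \zeta=\frac{\epsilon}{100F},$$

$$c_r=2r\big((r+1)^2+1\big),\quad \Gamma=\sqrt{2r}\Big(1+\frac{2r}{\zeta}\Big)^{r},\quad \eta=\frac{\zeta^3}{1024c_r^2\Gamma^4},\quad \xi=\frac{\eta\zeta^2}{2000},\quad \Lambda=\frac{64}{(\xi\eta)^2}.$$

Thus $\Lambda\le(2TJ/\epsilon)^{Cr^3}$ for a universal constant $C$.

**Scores.** For $\alpha\in\{1,\frac12,\frac14,\dots\}$, let $\rho=\rho_\alpha=2\xi\sqrt{mp\,\alpha^q}$. Call $\alpha$ *admissible* if $\rho_\alpha\ge8/\eta$. Given a center $c$ and a radius $S>0$, put $z=(O_{ij}-c)/(\rho S)$ and define a pair $(y,w)$ as follows.

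- Under (V), $w=\mathbf 1\{v_{ij}(c)+bS\le\rho^2S^2\}$ and $y=\rho zw$.
- Under (G) and (S), $y=\rho\,\psi(z)$ and $w=\psi'(z)$, where

$$\psi(z)=\frac12\Big(ze^{-z^2/2}+\alpha^{1/3}\int_0^ze^{-t^2/2}dt\Big)\ \text{ under (G)},\qquad \psi(z)=\tanh z\ \text{ under (S)}.$$

**A convex program.** Given $Y,W\in\mathbb R^{m\times n}$, we solve the following over $A,B,V\in\mathbb R^{m\times n}$:

$$\begin{aligned}\text{maximize}\quad&\operatorname{avg}\log(A+\zeta)+\operatorname{avg}\log(V+\tfrac1{32})\\ \text{subject to}\quad&A\ge0,\quad V\ge0,\quad\|A\|_\gamma\le\Gamma,\quad\|B\|_\gamma\le\Gamma,\\&\|A\circ Y-B\circ W\|_{\gamma^*}\le\eta,\quad\|A\circ W-V\|_{\gamma^*}\le\eta.\end{aligned}\tag{2}$$

The feasible set is compact and contains zero.

**Skeletons.** A *skeleton* of $\hat M$ is a matrix $\hat M_{\cdot,\mathbf j}(\hat M_{\mathbf i,\mathbf j})^{+}\hat M_{\mathbf i,\cdot}$, where $\mathbf i\in[m]^r$, $\mathbf j\in[n]^r$, and $+$ denotes the pseudo-inverse. Its rank is at most $r$.

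> **Algorithm 1: Cover and Refine**
>
> **Initialize.** Set $\hat M=0$ and $\hat s_{ij}=L$, and mark all entries active. If $mp<\Lambda$, stop. Independently assign each element of $\Omega$ to one of the folds $\Omega_1,\dots,\Omega_F$, with probability $\zeta$ each, and discard it otherwise.
>
> **For** $s=L,\,L/2,\dots,2^{1-T}L$, with $S=c_rs$:
>
> 1. **Cover.** Look for a skeleton $P$ of $\hat M$ and a set $\mathcal U$ of active entries not yet assigned in this stage, such that $\nu(\mathcal U)\ge1/K$ and $|P-\hat M|\le(r+1)^2s$ on $\mathcal U$. Record the *piece* $(P,\mathcal U)$. Repeat until no such pair exists.
> 2. **Refine.** Loop over pieces, then over admissible $\alpha$, then over $a=1,\frac12,\frac14,\dots$ with $a\ge\zeta\alpha/12$. Each iteration makes one *call*:
>    - Let $\Omega_f$ be the next unread fold. Delete all entries of earlier folds from $\mathcal U$.
>    - On $\mathcal U\cap\Omega_f$, set $(Y_{ij},W_{ij})=(y,w)/(2a\zeta p)$, using center $c=P_{ij}$. Set both to zero elsewhere, and solve (2).
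>    - Delete from $\mathcal U$ every entry with $V_{ij}\ge\frac1{32}$. If such an entry also has $A_{ij}\ge\zeta$, *certify* it by setting $\hat M_{ij}=P_{ij}+SB_{ij}/A_{ij}$ and $\hat s_{ij}=s/2$.
> 3. Keep active only the entries certified in this stage.
>
> **Output:** the intervals $[\hat M_{ij}-\hat s_{ij},\ \hat M_{ij}+\hat s_{ij}]$.

Admissibility implies $mp\alpha\ge12/\zeta$. Hence every $\alpha$ and $a$ lies in $[1/(mp),1]$, and there are at most $TKJ^2=F$ calls.

The form of (2) has a simple explanation. Let $D=(M^*-P)/S$. Wherever $|D|\le1$, the scores satisfy $\mathbb EY\approx\mathbb EW\circ D$. We do not know where this holds, and elsewhere the data can mislead. So we multiply the equation by an unknown mask $A$ and treat $B=A\circ D$ as a second unknown. This makes the equation linear, as in Welch–Berlekamp decoding.

The matrix $V$ is a nonnegative dense substitute for the sparse matrix $A\circ W$. It indicates which entries, observed or not, the data constrain. Finally, the cover step replaces the complicated output of one stage by a few rank-$r$ matrices, so complexity does not accumulate across stages.

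## 4. Results

We first define a benchmark $s^*_{ij}$ that involves no other entry. Under (V), let

$$s^*_{ij}=\frac{\sigma_{ij}}{\sqrt{mp_{ij}}}+\frac{b}{mp_{ij}}\quad\text{if }mp_{ij}\ge\Lambda,$$

and $s^*_{ij}=\infty$ otherwise. Under (G) and (S) respectively, let

$$\beta_{ij}(h)=\frac{p_{ij}}p\,\mathbb P(\sigma_{ij}\le h)\qquad\text{and}\qquad\beta_{ij}(h)=\frac{p_{ij}}p\,\mathbb P(|E_{ij}|\le h).$$

With the effective sample size $N_{ij}(h)=mp\,\beta_{ij}(h)^q$ and the convention $\inf\emptyset=\infty$, put

$$s^*_{ij}=\inf\Big\{h\big/\sqrt{N_{ij}(h)}\ :\ h>0,\ N_{ij}(h)\ge\Lambda\Big\}.$$

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-1/n$, all entries outside a set of density at most $\epsilon$ satisfy*

$$|\hat M_{ij}-M^*_{ij}|\ \le\ \hat s_{ij}\ \le\ \max\{\Lambda s^*_{ij},\ 2^{-T}L\}.$$

*For fixed $r$, Algorithm 1 runs in polynomial time.*

For a concrete scaling, fix $r$ and take $T=\lceil k\log_2n\rceil$ for any constant $k$, with $1/\epsilon$ polylogarithmic in $n$. Then $\Lambda$ is polylogarithmic and $2^{-T}L\le Ln^{-k}$. Three examples follow.

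*1. Poisson and Binary Noise.* Case (V) gives the first two rows of Table 1. The improvement over (1) can be polynomial even for incoherent, well-conditioned matrices. Take $m=n$, uniform sampling and Poisson data, and let $M^*$ have nine equal constant blocks with values

$$\begin{pmatrix}1&0&1\\0&1&1\\1&1&2\end{pmatrix}.$$

This matrix has rank two. On the zero blocks, which hold $2/9$ of the entries, (1) gives $s^{\rm LS}_{ij}=\sqrt{4/(3np)}$. Once $np\ge\Lambda$, our benchmark there is $s^*_{ij}=1/(np)$.

*2. Gaussian Noise With Unknown Variances.* With uniform sampling and $mp\ge\Lambda$, we have $s^*_{ij}=\sigma_{ij}/\sqrt{mp}$ for every array $(\sigma_{ij})$. The array needs no structure and may depend on $M^*$. For comparison, if $M^*$ is a constant square matrix, (1) is governed by the arithmetic mean of the variances in row $i$ and column $j$.

*3. Rare Precise Observations.* Take $m=n\ge\Lambda$ and observe every entry. Suppose each entry is independently exact with probability $(\Lambda/n)^{3/4}$, and otherwise has Gaussian noise with its own arbitrary variance. Then $s^*_{ij}=0$. So $\Lambda^{3/4}n^{1/4}$ exact entries per row on average, at unknown positions, give accuracy $2^{-T}L$ on a $1-\epsilon$ fraction of the matrix.

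**Coverage Under a Budget:** Theorem 1 applies directly to the coverage-rate task. Let $\mathrm{OPT}(t)$ be the largest density of a set $\mathcal S$ with $\sum_{\mathcal S}2s^*_{ij}\le t$.

**Corollary 1.** *Report the intervals of Algorithm 1 from shortest to longest, stopping before their total length exceeds $\Lambda t+2^{1-T}Lmn$. With probability at least $1-1/n$, for all $t\ge0$, the reported intervals cover a set of density at least $\mathrm{OPT}(t)-2\epsilon$.*

**Optimality:** Parts (a) and (b) below match the rates in Table 1. Part (c) shows that Assumption 3 cannot be weakened to bounded, mean-zero noise with unknown variances.

**Theorem 2.** *Fix any estimator.*

*(a) Fix one of (V), (G), (S), a number $\beta\in(0,1]$ and a positive rank-one matrix $(h_{ij})$. Let $N=mp\beta^q$. There is a rank-one instance with $|M^*_{ij}|=h_{ij}/(7\sqrt N)$ and $N_{ij}(h_{ij})\ge N$ for all $(i,j)$, on which the entries with error at least $h_{ij}/(7\sqrt N)$ have expected density at least $1/4$. Under (V), the condition on $N_{ij}$ is replaced by $\sigma_{ij}=h_{ij}$, $b=0$ and $mp_{ij}=N$.*

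*(b) Let $x\ge0$ and $x'=(\sqrt x+1/(3\sqrt{mp}))^2$. Consider uniformly sampled Poisson data, or binary data with $x'\le1/2$. For some $M^*$ of rank at most one with entries in $\{x,x'\}$, the entries with error at least $\frac1{18}\big(\sqrt{x/(mp)}+1/(mp)\big)$ have expected density at least $1/4$.*

*(c) Let sampling be uniform, with $1/m\le p\le1/2$. There is a rank-one $M^*$ with $\|M^*\|_{\max}\le1$, and independent mean-zero noise bounded by $2$, such that the entries with zero variance and error at least $1/(4\sqrt{mp})$ have expected density at least $1/32$.*

**Aside: Why Some Entries Are Excepted.** Changing the variance of one unobserved entry does not change the data. Neither does adding a spike at one unobserved entry of the zero matrix. Hence Theorem 1 cannot hold for all entries at this level of generality.

## 5. Proof Overview

The proof rests on three deterministic lemmas. The first shows that the cover step reaches almost every entry where the current estimate is accurate.

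**Lemma 1 (Skeletons).** *If $|\hat M-M^*|\le s$ on a set $\mathcal H$ with $\nu(\mathcal H)\ge\delta$, then some skeleton $P$ of $\hat M$ satisfies $|P-\hat M|\le(r+1)^2s$ on a subset of $\mathcal H$ of density at least $1/K$.*

The second supplies a simple mask for the set where a low-rank matrix is small, however large the matrix is elsewhere. It is related to regularity lemmas for semi-algebraic graphs (Fox et al. 2016), and we prove it directly.

**Lemma 2 (Masks).** *If $\operatorname{rank}(D)\le2r$, there is $\Phi\in\{0,1\}^{m\times n}$ such that*

$$\|\Phi\circ D\|_{\max}\le1,\qquad\nu\{|D|\le\tfrac1{2r},\ \Phi=0\}\le\zeta,\qquad\|\Phi\|_\gamma\le\Gamma,\qquad\|\Phi\circ D\|_\gamma\le\Gamma.$$

The third is the main step. It assumes nothing about the data outside the support of $\Phi$.

**Lemma 3 (Refinement).** *Let $D,\Phi$ be as in Lemma 2. Suppose that, for some matrix $\omega\ge0$,*

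$$\|\Phi\circ W-\omega\|_{\gamma^*}\le\eta,\qquad\|\Phi\circ(Y-W\circ D)\|_{\gamma^*}\le\eta.\tag{3}$$

*Then every solution of (2) satisfies:*

1. $\nu\{\Phi=1,\ A\ge\zeta,\ V\ge\frac1{32},\ |D-B/A|>\frac1{2c_r}\}\le\zeta$;
2. $\nu\{\Phi=1,\ A<\zeta\}\le8\zeta$;
3. $\langle\omega,\mathbf 1\{V<\frac1{32}\}\rangle\le\frac14$.

*Proof.* We use the norm inequalities in Lemma 4. Let $R=A\circ(\Phi\circ D)-\Phi\circ B$, so that $\|R\|_\gamma\le2\Gamma^2$. The identity

$$W\circ R=\Phi\circ(A\circ Y-B\circ W)-A\circ\Phi\circ(Y-W\circ D)$$

gives $\|W\circ R\|_{\gamma^*}\le2\Gamma\eta$. Therefore

$$\langle V,R\circ R\rangle=\langle W\circ R,A\circ R\rangle+\langle V-A\circ W,R\circ R\rangle\le2\Gamma\eta\cdot2\Gamma^3+\eta\cdot4\Gamma^4=8\Gamma^4\eta.$$

Every term $V_{ij}R_{ij}^2$ is nonnegative, and on the set in claim 1 it is at least $\zeta^2/(128c_r^2)$. That set therefore has density at most $1024c_r^2\Gamma^4\eta/\zeta^2=\zeta$.

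By (3), the triple $(\Phi,\Phi\circ D,\omega)$ is feasible. At a maximizer, the derivative of the objective toward this triple is nonpositive. Thus

$$\operatorname{avg}\frac{\Phi+\zeta}{A+\zeta}+\operatorname{avg}\frac{\omega+1/32}{V+1/32}\le2.\tag{4}$$

The first ratio is at least $1/(2\zeta)$ on the set in claim 2. The second is at least $16\,\omega_{ij}$ wherever $V_{ij}<1/32$. Claims 2 and 3 follow, and they would still follow with $4$ on the right side of (4). ∎

Claim 1 says that certified entries are accurate. Claim 3 implies that each call halves the total weight of the entries still waiting. The variance of the next call is controlled by this remaining weight, so heavily weighted regions do not drown out lightly weighted ones. Appendix A gives the details.

## 6. Conclusion

At fixed rank, almost every entry of a matrix can be given a valid error bar at its own noise level in polynomial time. The attainable length depends on what is known about the noise, through the exponents $1$, $4/3$ and $2$, each of which is optimal.

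Our constants are far too large for practical use. Reducing the dependence on $r$, and finding the sharp constant in the trade-off between length and coverage, are natural next questions. We also leave open whether the $n^{1/4}$ in Example 3 is a barrier for polynomial-time methods.

## Appendix A. Proof

### A.1 Proof of Lemma 1

Draw rows $i_0,\dots,i_r$ and columns $j_0,\dots,j_r$ independently and uniformly. By two applications of Jensen's inequality, all $(r+1)^2$ pairs lie in $\mathcal H$ with probability at least $\delta^{(r+1)^2}$. On this event, the matrix $X=(\hat M_{i_kj_l})_{k,l}$ is within $(r+1)s$ of a singular matrix in spectral norm. We claim that some position $(k,l)$ satisfies

$$|X_{kl}-X_{k,-l}(X_{-k,-l})^+X_{-k,l}|\le(r+1)^2s.\tag{5}$$

If $X$ is invertible, then $\|X^{-1}\|_2\ge1/((r+1)s)$, so $|(X^{-1})_{lk}|\ge1/((r+1)^2s)$ for some $(k,l)$. The cofactor formula shows that $X_{-k,-l}$ is invertible. The left side of (5) is then the absolute value of a Schur complement, and equals $1/|(X^{-1})_{lk}|$.

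If $X$ is singular, choose a row $k$ in the span of the other rows and a column $l$ in the span of the other columns. The left side of (5) is then zero.

Hence, for some fixed $(k,l)$, with probability at least $\delta^{(r+1)^2}/(r+1)^2\ge1/K$, inequality (5) holds and $(i_k,j_l)\in\mathcal H$. Fix the other $r$ rows and $r$ columns so that the conditional probability is at least $1/K$. They define the required skeleton. ∎

### A.2 Proof of Lemma 2

Let $k=2r$ and write $D_{ij}=x_i^\top y_j$ with $x_i,y_j\in\mathbb R^k$. Given a row $i$ and a set $\mathcal J$ of columns, consider the vectors $y_j$ with $j\in\mathcal J$ and $|D_{ij}|\le1/k$. Among the subsets of these vectors that form a basis of their span, take one of largest volume, breaking ties by a fixed order on index sets. Call its index set $\mathcal B_i(\mathcal J)$, which is empty if the span is $\{0\}$. By Cramer's rule, all the vectors under consideration lie in

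$$Q_i(\mathcal J)=\Big\{\sum_{l\in\mathcal B_i(\mathcal J)}c_ly_l:\ |c_l|\le1\Big\}.$$

Let $\mathcal J$ consist of $t=\lfloor k/\zeta\rfloor$ independent uniform columns, and put $\Phi_{ij}=\mathbf 1\{y_j\in Q_i(\mathcal J)\}$. If $\Phi_{ij}=1$, then $|D_{ij}|\le k\cdot(1/k)=1$.

Draw one more uniform column $j$. If $|D_{ij}|\le1/k$ and $\Phi_{ij}=0$, then $\mathcal B_i(\mathcal J\cup\{j\})\ne\mathcal B_i(\mathcal J)$. Among the $t+1$ draws, at most $k$ change the selected basis when deleted. By exchangeability, this event has probability at most $k/(t+1)\le\zeta$. Averaging over $i$, some realization of $\mathcal J$ gives the density bound.

There are at most $(t+1)^k$ possible bases, and rows with the same basis are equal in $\Phi$. Thus $\operatorname{rank}\Phi\le(t+1)^k$ and $\operatorname{rank}(\Phi\circ D)\le k(t+1)^k\le\Gamma^2$. Lemma 4(a) gives the norm bounds. ∎

### A.3 Proof of Theorem 1

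If $mp<\Lambda$, every $s^*_{ij}$ is infinite and the claim is immediate. Assume $mp\ge\Lambda$.

**Step 1: Fresh data.** Condition on the folds before $\Omega_f$ and their observed values. This determines $P,\mathcal U,S,\alpha,a$ for call $f$. Entries outside the earlier folds remain independent, and each lies in $\Omega_f$ with probability

$$\frac{\zeta p_{ij}}{1-(f-1)\zeta p_{ij}}\in[\zeta p_{ij},\,2\zeta p_{ij}].$$

Its noise has the original law and is independent of this membership. Expectations in Step 2 are conditional in this sense.

**Step 2: One call.** For each piece, put $D=(M^*-P)/S$. Let $\Phi$ be the first mask, in a fixed order, that satisfies Lemma 2. The same $\Phi$ is used for all calls on this piece.

For a given $\alpha$, let $\bar w_{ij}$ be the mean of the score $w$ with center $P_{ij}$, under the original law of $E_{ij}$. Set

$$u_{ij}=\Phi_{ij}\,\bar w_{ij}\,p_{ij}/p.$$

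Lemma 6 applies wherever $\Phi_{ij}=1$, so $0\le u\le1$. Suppose that a call begins with

$$\langle u,\mathbf 1_{\mathcal U}\rangle\le a.\tag{6}$$

Let $\mathcal U$ now denote the set after earlier folds are deleted, and let $\omega=\mathbb E[\Phi\circ W]$. Step 1 gives

$$\frac{u\circ\mathbf 1_{\mathcal U}}{2a}\le\omega\le\frac{u\circ\mathbf 1_{\mathcal U}}{a}.\tag{7}$$

In particular, $\operatorname{avg}\omega\le1$. By Lemma 6(a), the entries of $\mathbb E[\Phi\circ(Y-W\circ D)]$ are at most $\eta\omega_{ij}/2$ in absolute value. The $\gamma^*$ norm of this matrix is therefore at most $\eta/2$.

By Lemma 6(b), inequality (6), and $\alpha/a\le12/\zeta$, the average second moment of the entries of $\Phi\circ W$ is at most

$$\frac{2\zeta p}{(2a\zeta p)^2}\cdot16\xi^2mp\,\alpha(a+\alpha)=\frac{8\xi^2m}{\zeta}\cdot\frac\alpha a\Big(1+\frac\alpha a\Big)\le\frac{1248\,\xi^2m}{\zeta^3}.$$

The same bound holds for $\Phi\circ Y$. Since $|D|\le1$ on the support of $\Phi$, four times this bound holds for $\Phi\circ(Y-W\circ D)$.

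Apply Lemma 5 to the centered versions of $\Phi\circ W$ and $\Phi\circ(Y-W\circ D)$, with $v=5000\xi^2m/\zeta^3$ and $\tau=\zeta^{-1/2}$. We have

$$9\tau\sqrt{v/m}\le640\,\xi/\zeta^2\le\eta/2.$$

So (3) holds with conditional probability at least $1-2\zeta/n$. When it holds, (7) and claim 3 of Lemma 3 show that the set $\mathcal U'$ left after the call satisfies

$$\langle u,\mathbf 1_{\mathcal U'}\rangle\le2a\,\big\langle\omega,\mathbf 1\{V<\tfrac1{32}\}\big\rangle\le a/2.$$

**Step 3: All calls.** Inequality (6) is automatic when $a=1$. By induction and a union bound, (3) holds in every call with probability at least $1-2F\zeta/n\ge1-1/(50n)$. On this event, each loop over $a$ ends with

$$\langle u,\mathbf 1_{\mathcal U}\rangle\le\zeta\alpha/12.\tag{8}$$

The density of the union of all folds has mean at most $\epsilon/100$ and variance at most $\epsilon/(100mn)$. Since $m\ge\Lambda\ge3/\epsilon$, Chebyshev's inequality bounds this density by $\epsilon/10$ with probability at least $1-1/(2n)$. From now on we work on the intersection of these two events.

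**Step 4: Exceptional entries.** Call an active entry *correct* at the start of a stage if $|\hat M_{ij}-M^*_{ij}|\le s$. A correct entry in a piece has $|D_{ij}|\le((r+1)^2+1)s/S=1/(2r)$. Declare an entry *exceptional* if any of the following ever happens to it.

| Event | Total density at most | Reason |
|---|---|---|
| It belongs to a fold | $\epsilon/10$ | Step 3 |
| It is active and correct, but lies in no piece | $T\delta$ | Lemma 1 |
| It is correct, but $\Phi_{ij}=0$ for its piece | $F\zeta$ | Lemma 2 |
| It is certified with $\Phi_{ij}=1$ and error above $s/2$ | $F\zeta$ | Lemma 3, claim 1 |
| A call has $\Phi_{ij}=1$ and $A_{ij}<\zeta$ | $8F\zeta$ | Lemma 3, claim 2 |
| It remains in $\mathcal U$ after a loop over $a$, with $u_{ij}\ge\alpha/12$ | $F\zeta$ | (8) |

These densities sum to at most $\epsilon/10+\epsilon/2+11\epsilon/100<\epsilon$.

**Step 5: Coverage.** Fix a non-exceptional entry. It is correct initially. Whenever it is active and correct, it lies in a piece with $\Phi_{ij}=1$. If it is then certified, its new error is at most $s/2$. If not, its estimate and interval never change again. Hence $|\hat M_{ij}-M^*_{ij}|\le\hat s_{ij}$ at the end.

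**Step 6: Length.** Suppose this entry is active in some stage, and $u_{ij}\ge\alpha/12$ for some admissible $\alpha$. It must leave $\mathcal U$ by the end of the corresponding loop. It belongs to no fold and has $A_{ij}\ge\zeta$, so it leaves by being certified.

Consequently, either $\hat s_{ij}=2^{-T}L$, or $\hat s_{ij}$ is the value of $s$ in a stage where the entry was active and

$$u_{ij}<\alpha/12\quad\text{for every admissible }\alpha.\tag{9}$$

Under (G) or (S), take any $h$ with $N:=N_{ij}(h)\ge\Lambda$, and choose the power of $\frac12$ satisfying $\beta_{ij}(h)/2<\alpha\le\beta_{ij}(h)$. Then $\rho_\alpha\ge\xi\sqrt N\ge8/\eta$, so $\alpha$ is admissible. If $\rho_\alpha S\ge h$, Lemma 6(c) contradicts (9). Hence

$$\hat s_{ij}\le S<h/\rho_\alpha\le\Lambda h/\sqrt N.$$

Taking the infimum over $h$ gives the claim.

Under (V), suppose $N:=mp_{ij}\ge\Lambda$, and choose $p_{ij}/(2p)<\alpha\le p_{ij}/p$. Again $\rho=\rho_\alpha\ge\xi\sqrt N$ and $\alpha$ is admissible. If $S\ge\sigma_{ij}/\rho+2b/\rho^2$, then $\rho^2S^2\ge\sigma_{ij}^2+2bS$, and Lemma 6(c) contradicts (9). Hence

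$$\hat s_{ij}\le S<\sigma_{ij}/\rho+2b/\rho^2\le\Lambda s^*_{ij}.$$

**Running time.** We count arithmetic operations and score evaluations. Since $F\le\Lambda\le m$, there are at most $m$ calls, and each search in the cover step examines $(mn)^r$ skeletons.

Exact maximizers of (2) are unnecessary, because Lemma 3 uses only feasibility and (4) with right side $4$. We have $|w|\le1$ and $a\ge1/(mp)$, so $\|W\|_{\max}\le m/\zeta$. The second derivative of the objective along any feasible segment is therefore polynomially bounded in $n$. Hence any feasible point within a suitable inverse polynomial of the optimum satisfies the relaxed form of (4). The ellipsoid method finds such a point in polynomial time. ∎

### A.4 Proof of Corollary 1

Take a set attaining $\mathrm{OPT}(t)$ and remove its exceptional entries. By Theorem 1, the remaining intervals fit within the budget. Choosing the shortest intervals first therefore reports a set of density at least $\mathrm{OPT}(t)-\epsilon$. The reported intervals that miss their entries have density at most $\epsilon$. ∎

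### A.5 Proof of Theorem 2

Give the columns independent uniform signs $\chi_j$, and let the law of column $j$ depend only on $\chi_j$. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Suppose that entries are sampled at rate $p'$, and that the two laws of each observed entry satisfy $mp'H^2\le1/4$.

Squared Hellinger distance is subadditive, and total variation is at most $H$. So every test of $\chi_j$ errs with probability at least $1/4$. With at least this probability, an estimator misses $M^*_{ij}$ by at least half the gap between its two possible values. Averaging over entries and then fixing the signs gives a deterministic instance.

**(a)** Let $t=1/(7\sqrt N)$ and $M^*_{ij}=t\,h_{ij}\chi_j$, and let $E_{ij}/h_{ij}$ have density $f$. The two shifts satisfy $H^2\le t^2I(f)$, where $I(f)=\int f'^2/f$. It therefore suffices to arrange $mp'I(f)\le10N$.

- Under (V), take $f$ standard normal and $p'=p\beta$.
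- Under (S), take $p'=p$ and $f(x)=\beta\cos^2(\pi\beta x/2)$ on $|x|\le1/\beta$. By unimodality, $[-1,1]$ has mass at least $\beta$. Also $I(f)=\pi^2\beta^2$.
- Under (G), take $p'=p$ and $f=\beta f_1+(1-\beta)f_2$, where $f_1,f_2$ are centered normal densities with standard deviations $1$ and $\tau=\beta^{-2/3}$.

In the last case, if $\beta\le1/2$, then $f\ge(1-\beta)f_2\ge f_1/(2\tau)$. This gives

$$I(f)\le4\beta^2\tau+2\tau^{-2}=6\beta^{4/3}.$$

If $\beta>1/2$, convexity of Fisher information gives $I(f)\le1\le6\beta^{4/3}$.

**(b)** Let column $j$ be constant, equal to $x$ or $x'$ according to $\chi_j$. In both models, $H^2\le2(\sqrt{x'}-\sqrt x)^2=2/(9mp)$. Half the gap is $\frac13\sqrt{x/(mp)}+\frac1{18mp}$.

**(c)** Let $t=1/(4\sqrt{mp})$ and $M^*_{ij}=t\chi_j$. Give $O_{ij}$ the law

$$\mathbb P(O_{ij}=t)=\mathbb P(O_{ij}=-t)=\tfrac14,\qquad\mathbb P(O_{ij}=\pm1)=\tfrac14\pm\tfrac{t\chi_j}2.$$

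Its mean is $t\chi_j$, and $H^2\le4t^2=1/(4mp)$. This law is a mixture, with weights $\frac14$ and $\frac34$, of the point mass at $t\chi_j$ and another law with the same mean. Draw the mixture component of each entry in advance.

An entry is unobserved and noiseless with probability at least $1/8$. Conditional on this event, the testing bound still applies, so its error is at least $t$ with probability at least $1/4$. Fixing the signs and the components gives the instance. ∎

## Appendix B. Technical Lemmas

**Lemma 4 (Standard norm inequalities).**

*(a) $\|A\|_{\max}\le\|A\|_\gamma\le\sqrt{\operatorname{rank}A}\,\|A\|_{\max}$. In particular, $\|A\|_{\gamma^*}\le\operatorname{avg}|A|$.*

*(b) $\|A\circ B\|_\gamma\le\|A\|_\gamma\|B\|_\gamma$ and $\|A\circ B\|_{\gamma^*}\le\|A\|_\gamma\|B\|_{\gamma^*}$.*

*(c) $\|A\|_{\gamma^*}\le2\max\langle A,xy^\top\rangle$, where the maximum is over $x\in\{\pm1\}^m$ and $y\in\{\pm1\}^n$.*

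The upper bound in (a) follows from John's theorem, and (c) is Grothendieck's inequality; see Linial et al. (2007). Part (b) follows by taking tensor products of the rows of the factors, and then by duality.

**Lemma 5.** *Let $X\in\mathbb R^{m\times n}$ have independent centered entries with average variance at most $v$. For $\tau\ge1$,*

$$\mathbb P\big(\|X\|_{\gamma^*}>9\tau\sqrt{v/m}\big)\le\frac1{\tau^2n}.$$

*Proof.* Let $G=\max\langle X,xy^\top\rangle$ over sign vectors. Symmetrization and the sub-Gaussian maximal inequality over at most $4^n$ sign pairs give

$$\mathbb EG\le\frac{2\sqrt{4n\log2}\ \mathbb E\|X\|_{\rm F}}{mn}\le3.4\sqrt{v/m}.$$

The Efron–Stein inequality gives $\operatorname{Var}G\le v/(mn)$. Apply Chebyshev's inequality and Lemma 4(c), noting that $2(3.4+\tau)\le9\tau$. ∎

**Lemma 6 (Scores).** *Let $\alpha$ be admissible, and suppose $d=(M^*_{ij}-c)/S\in[-1,1]$. Then $\bar w=\mathbb Ew\in[0,1]$, and the following hold.*

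*(a) $|\mathbb Ey-d\bar w|\le\eta\bar w/2$.*

*(b) $\max\{\mathbb Ey^2,\mathbb Ew^2\}\le4\rho^2\alpha^{1-q}(\bar w+\alpha)=16\xi^2mp\,\alpha(\bar w+\alpha)$.*

*(c) Under (V), $\bar w=1$ whenever $\sigma_{ij}^2+2bS\le\rho^2S^2$. Under (G) and (S), $\bar w\,p_{ij}/p\ge\beta_{ij}(\rho S)/12$.*

*Proof.* Recall that $\rho\ge8/\eta\ge8$.

*Case (V).* Here $w$ is deterministic and $\mathbb Ey=dw$. The bound $|v_{ij}(c)-\sigma_{ij}^2|\le bS$ gives (c). It also gives $\mathbb Ey^2\le(1+\rho^2)w$, which implies (b).

For the other two cases, let $g(x)=\mathbb E\psi(x+E_{ij}/(\rho S))$. Symmetry gives $g(0)=0$. Hence $\bar w=g'(d/\rho)$, and by the mean value theorem $\mathbb Ey=d\,g'(x_0)$ for some $x_0$ between $0$ and $d/\rho$.

*Case (S).* Since $|\psi''|\le2\psi'$, we have $|g''|\le2g'$. Thus

$$|g'(x_0)-\bar w|\le(e^{2/\rho}-1)\bar w\le4\bar w/\rho,$$

which gives (a). Part (b) follows from $|y|\le\rho$ and $0\le w\le1$. If $|E_{ij}|\le\rho S$, then $|z|\le9/8$ and $w\ge1/3$, which gives (c).

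*Case (G).* Put $\lambda=\alpha^{1/3}$ and $\theta=(1+\sigma_{ij}^2/(\rho S)^2)^{-1/2}$. Conditionally on $\sigma_{ij}$,

$$\mathbb E\exp\!\big(-\tfrac12(x+E_{ij}/(\rho S))^2\big)=\theta e^{-\theta^2x^2/2}.$$

Differentiating this identity twice, and using $\psi'(z)=\frac12(1-z^2+\lambda)e^{-z^2/2}$, gives

$$g'(x)=\tfrac12\,\mathbb E\Big[\big(\theta^3(1-\theta^2x^2)+\lambda\theta\big)e^{-\theta^2x^2/2}\Big].$$

For $|x|\le1/\rho$, it follows that $(1-2/\rho^2)g'(0)\le g'(x)\le g'(0)\le1$. Therefore

$$\bar w\ge\tfrac14\mathbb E(\theta^3+\lambda\theta),\qquad|g'(x_0)-\bar w|\le4\bar w/\rho^2.$$

The second inequality gives (a). The first gives (c), because $\theta^3\ge1/3$ when $\sigma_{ij}\le\rho S$.

Finally, $\psi(z)^2\le e^{-z^2/2}+\lambda^2$ and $\psi'(z)^2\le e^{-z^2/2}$ for all $z$. Both second moments are therefore at most

$$\rho^2(\mathbb E\theta+\lambda^2)\le\rho^2(4\bar w/\lambda+\lambda^2)\le4\rho^2\alpha^{-1/3}(\bar w+\alpha),$$

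which is (b). ∎
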